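# Confounder selection when causes are defined by their effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The disjunctive cause criterion adjusts for each pretreatment covariate that causes the treatment or the outcome. Its guarantee concerns ancestors in a causal diagram. We ask what remains of it when a cause is instead a variable whose manipulation makes a difference, and when small differences are disregarded. We show that the guarantee fails under this reading, and we give a replacement. We assume that the measured variables take finitely many values, that their time order is known, and that some subset of the covariates blocks all backdoor paths. If only some of the ancestors are adjusted for, each stratum-specific risk is biased by at most the product of three causal risk ratios, which describe adaptive interventions on the omitted covariates. This bound is sharp, depends on neither the diagram nor the number of covariates, and is false for nonadaptive interventions. For a binary treatment we obtain a selection criterion that is stated entirely in terms of trials on the covariates and does not require faithfulness.

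**Keywords:** Causal inference; confounding; covariate selection; dynamic regimes; sensitivity analysis

## 1. Introduction

Covariates for confounding control must usually be chosen with little knowledge of how they are related. VanderWeele and Shpitser (2011) proposed selecting those that cause the treatment or the outcome. They proved that if any subset of the pretreatment covariates blocks all backdoor paths, then this one does. Much of the appeal of their disjunctive cause criterion is that an investigator can apply it without drawing a diagram.

In their theorem, however, a cause is an ancestor in the diagram. An investigator who has no diagram is likely to ask instead whether changing the covariate would change the treatment or the outcome, and to answer "no" when the change would be negligible. The two notions differ. Ancestry is transitive, whereas having an effect is not (Galles and Pearl, 1997; Halpern, 2016). Ancestry also has no magnitude, so the theorem is silent about the omission of weak causes.

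Later work has refined the criterion and examined its assumptions (Richardson, Robins and Wang, 2018; VanderWeele, 2019; Guo, Lundborg and Zhao, 2022), but the formal guarantees continue to concern ancestors. Causes defined by interventional distributions have been used to construct diagrams, under conditions such as transitivity (Sadeghi and Soo, 2023) or an interventional form of faithfulness (Mazaheri, Zhang and Uhler, 2026). The standard bounds on the bias from omitted covariates (Cornfield et al., 1959; Ding and VanderWeele, 2016) use the *associations* of those covariates with treatment and outcome. These can be strong when the effects are weak or absent.

In this paper we bound the bias by the *effects* of the omitted covariates, and we derive a version of the disjunctive cause criterion in which causes are defined by trials. To our knowledge neither has been done before. The proofs combine the theorem of VanderWeele and Shpitser with the factorization of Tian and Pearl (2002) and with a product inequality known from the theory of coin flipping. They are deferred to the Appendix.

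Section 2 introduces the notation. Section 3 gives the bound and the criterion, and shows that the original criterion fails when causes are defined by effects. Section 4 contains additional results on other scales and on backward elimination. Section 5 gives numerical examples, and Section 6 concludes.

## 2. Regimes and Conditional Ignorability

Let $A$ be the treatment, $Y$ the outcome and $C=(C_1,\dots,C_n)$ the pretreatment covariates, each taking finitely many values. Let $Y_a$ be the outcome had treatment been set to $a$. A set $R\subseteq C$ suffices to control for confounding if $Y_a\perp A\mid R$ for each $a$. Two assumptions are in force in all our results.

**(A1)** The variables are generated by a causal diagram (Pearl, 1995). This is a finite directed acyclic graph in which each variable is a function of its parents and its own error, the errors being independent. The diagram may contain unmeasured variables of any kind. In the list $C_1,\dots,C_n,A,Y$, no variable is an ancestor of an earlier one.

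**(A2)** Some subset of $C$ blocks all backdoor paths from $A$ to $Y$.

Let $S$ be the set of covariates that are ancestors of $A$ or $Y$. Theorem 1 of VanderWeele and Shpitser (2011) says that, under these assumptions, $S$ blocks all backdoor paths.

Suppose that the covariates in $R$ are retained and the rest are omitted. A *regime* $\pi$ chooses some of the omitted covariates and sets each to a specified function of the covariates preceding it (cf. Robins, 1986). All other variables follow their own equations. The regime is *static* if the functions are constants, and adaptive otherwise. The regime that sets nothing is allowed. We write $P^\pi$ for probabilities under $\pi$ and $P$ for probabilities without intervention. Under $\pi$, the symbol $Y_a$ refers to setting the treatment as well.

Two nonnegative numbers are *within a factor* $\Lambda$ if neither exceeds $\Lambda$ times the other. For an event $E$, let $\Lambda(E)$ be the smallest $\Lambda\ge1$ such that $P^\pi(E)$ and $P(E)$ are within a factor $\Lambda$ for every regime. If there is no such number, put $\Lambda(E)=\infty$. Thus $\Lambda(E)$ is the largest causal risk ratio, in either direction, that can be produced by manipulating the omitted covariates.

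## 3. An Effect-Based Criterion for Confounder Selection

Our main result bounds the confounding that remains after adjusting for only some of the ancestors.

**Theorem 1.** *Let $R\subseteq S$ and $P(R=r,A=a)>0$. Suppose that*

$$\Lambda_A=\Lambda(R=r,A=a),\qquad \Lambda_Y=\Lambda(R=r,Y_a=y),\qquad \Lambda_R=\Lambda(R=r)$$

*are finite. Then $P(Y=y\mid A=a,R=r)$ and $P(Y_a=y\mid R=r)$ are within a factor $\Lambda_A\Lambda_Y\Lambda_R$.*

*The bound is sharp. For any $\ell_A,\ell_Y,\ell_R\ge1$, there are models with $\Lambda_A\le\ell_A$, $\Lambda_Y\le\ell_Y$ and $\Lambda_R\le\ell_R$ in which the ratio of the two risks is arbitrarily close to $\ell_A\ell_Y\ell_R$, and others in which it is arbitrarily close to the reciprocal.*

The omitted covariates may be numerous, may interact in any way, and may be strongly associated with treatment and outcome through unmeasured variables. Only their effects enter the bound. When $R=S$, all three factors equal one. In general the effects on the retained covariates also count, and adaptive regimes must be included (Example 3).

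The idea of the proof is that (A2) divides the ancestors into a treatment side and a outcome side, which share no source of randomness. The two sides act like two parties who exchange messages, the messages being the covariates. Such parties can correlate their final outputs only to the extent that tampering with the messages can influence those outputs.

Theorem 1 still refers to the diagram through the condition $R\subseteq S$, and $\Lambda_Y$ involves setting the treatment. We now remove both features. A *trial for $C_i$* has three steps:

1. Hold some of the earlier covariates, possibly none, at fixed values.
2. Restrict attention to a subgroup, of positive probability, with given values of the other earlier covariates.
3. Compare setting $C_i$ to some value with leaving it alone.

Choose a finite threshold $\lambda\ge1$ and consider the covariates from last to first. On reaching $C_i$, let $R_{>i}$ denote those retained so far. Ask whether a trial for $C_i$ can change the distribution of $(R_{>i},A)$, and whether one can change the distribution of $(R_{>i},Y)$. Specifically, let $\lambda_i\in[1,\infty]$ be the largest factor by which any such trial changes, in either direction, the probability of a value of either vector. Retain $C_i$ if $\lambda_i>\lambda$. We call this the *effect-based criterion*.

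**Theorem 2.** *Let $A$ be binary, let $R$ be selected by the effect-based criterion, and let $L=\prod_{C_i\notin R}\lambda_i$. Then $R\subseteq S$, and whenever $P(R=r,A=a)>0$,*

$$\big|P(Y=y\mid A=a,r)-P(Y_a=y\mid r)\big|\le (L^3-1)\,P(Y=y\mid r)\,\frac{P(A\ne a\mid r)}{P(A=a\mid r)}.$$

*In particular, if $\lambda=1$ then $Y_a\perp A\mid R$.*

There are again two questions for each covariate, and neither involves an intervention on the treatment. Effects are allowed to cancel, so $R$ may be a proper subset of $S$ even when $\lambda=1$. The next example shows why the questions must mention the covariates already retained.

**Example 1.** Let $U$ and $V$ be independent unmeasured fair coins. Let $C_1=U$, and let $A$ equal $U$ with probability $3/4$ and $1-U$ otherwise. If $V=0$, let $C_2=C_1$. If $V=1$, let $C_2$ be a new fair coin. Finally let $Y=VC_2$. The treatment has no effect, and $(C_1,C_2)$ blocks all backdoor paths.

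Here $C_1$ changes $C_2$ only in people for whom $C_2$ is inert. Manipulating $C_1$ therefore changes neither $A$ nor $Y$ for any individual, while $C_2$ affects $Y$ but not $A$. An investigator who defines causes by effects and applies the disjunctive cause criterion will select $C_2$ alone. The adjusted risk difference is then

$$\tfrac12\left(\tfrac25-\tfrac23\right)=-\tfrac{2}{15}.$$

The effect-based criterion with $\lambda=1$ selects both covariates.

No other use of the original answers and the data can avoid this error. Consider a second model, in which $(C_2,A)$ is read off an unmeasured $U'$ and has the same distribution as before. Generate $Y$ from $P(y\mid A,C_2)$ using an independent unmeasured $V'$. Draw $C_1$ from $P(c_1\mid c_2,a,y)$, evaluated at the values that $U'$ and $V'$ imply, so that its only parents are $U'$ and $V'$. The observed distribution and the answers to the original two questions are unchanged. But now $C_2$ blocks all backdoor paths, and the causal risk difference is $-2/15$.

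## 4. Additional Covariate Selection Results

The bound takes a simpler form when the omitted covariates do not affect the retained ones, for instance when they come later or when $R$ is empty.

**Proposition 1.** *Let $A$ and $Y$ be binary, let $R\subseteq S$, and suppose that no regime changes $P(R=r)>0$. Let $p^-,p^+$ be the smallest and largest values of $P^\pi(A=1\mid r)$ over regimes, and let $q^-,q^+$ be those of $P^\pi(Y_a=1\mid r)$.*

*(i) If these four numbers lie in $(0,1)$, the odds ratio between $A$ and $Y_a$ given $R=r$ is within a factor $\Gamma_A\Gamma_Y$ of one, where*

$$\Gamma_A=\frac{p^+(1-p^-)}{p^-(1-p^+)},\qquad \Gamma_Y=\frac{q^+(1-q^-)}{q^-(1-q^+)}.$$

*This bound is sharp.*

*(ii) If $p=P(A=1\mid r)$ lies in $(0,1)$, then*

$$\big|E(Y_a\mid A=1,r)-E(Y_a\mid A=0,r)\big|\le (q^+-q^-)+\frac{p^+-p^-}{4p(1-p)}.$$

The Cornfield conditions are conjunctive: to explain away an association, a confounder must be at least that strongly associated with both treatment and outcome. Part (i) is their disjunctive counterpart for effects. Only the product of the two causal odds ratios has to reach the observed odds ratio, so each may be about its square root.

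With many retained covariates, ratios of stratum probabilities can be large even when few people are affected. Our last result instead measures effects by total variation distance and needs one multi-arm trial for each covariate. It uses the joint distribution of treatment and outcome.

Let $C_i$ have $k_i$ values, one of which is designated a reference value. Proceed again from last to first. In the trial for $C_i$, hold the covariates already discarded at their reference values. Use a control arm in which $C_i$ is left alone, and one further arm for each value of $C_i$. Let $\varepsilon_i$ be the largest total variation distance between the control arm and another arm in the distribution of $(C_1,\dots,C_{i-1},R_{>i},A,Y)$. Retain $C_i$ if $\varepsilon_i$ exceeds a threshold $\tau\ge0$.

**Proposition 2.** *Suppose that $0\le Y\le1$ and that $P(A=a\mid C)\ge\eta>0$ in every arm of every one of these trials. Then the retained set $R$ satisfies*

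$$\Big|\sum_r E(Y\mid A=a,R=r)P(R=r)-E(Y_a)\Big|\le\frac1\eta\sum_{C_i\notin R}(2k_i+6)\,\varepsilon_i .$$

The treatment need not be binary here, and the number of strata does not appear. Example 6 shows that the linear dependence on $k_i$ is unavoidable.

## 5. Numerical Examples

The calculations below are exact. In each example the unmeasured variables are independent, each random choice uses its own error, and the full set of covariates blocks all backdoor paths.

**Example 2 (size of the bound).** Let $U,V$ be Bernoulli with mean $\delta$, and let $C_1=U$ and $C_2=V$. Let $A=1$ with probability $U(1+C_2)/2$ and $Y=1$ with probability $V(1+C_1)/2$. Under every regime, the probabilities of treatment and outcome both lie in $[\delta/2,\delta]$. The treatment has no effect, but the crude risk ratio is $2(2+\delta)/(1+\delta)$, which is about 3.9 when $\delta=0.05$.

Inserting the two causal risk ratios of 2 into the bounding factor of Ding and VanderWeele (2016) would give only $4/3$. Their parameters are associations, and effect sizes from trials cannot be substituted for them.

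**Example 3 (adaptive regimes and subgroups are needed).** Let $U,V$ be fair coins. With addition modulo 2, put

$$C_1=U,\qquad C_2=V,\qquad A=U+C_2,\qquad Y=V+C_1.$$

Under every static regime, $A$ and $Y$ are fair coins. With $R$ empty, the static analogues of the factors in Theorem 1 thus all equal one. Yet $Y=A$ in the observed data, although the treatment has no effect. The adaptive regime that sets $C_2=C_1$ exposes the problem, since it forces $A=0$.

**Example 4 (holding earlier covariates fixed is needed).** Code all variables as $\pm1$, with $U,V$ fair. Let $C_1=V$ and $C_2=U$. Given their parents, let $C_3$, $A$ and $Y$ have respective means

$$C_2(V-C_1)/2,\qquad C_1/4+UC_3/2,\qquad V/2.$$

The observed distribution is strictly positive. Suppose that $\lambda=1$ and that trials may use subgroups but manipulate only one covariate.

Then $C_3$ is retained, because it affects $A$ within subgroups. Next $C_2$ is discarded, because it has no effect when $C_1=V$. Whether $C_1$ is set or left alone, $E(AY)=1/8$ and the other six nonempty products of $C_3,A,Y$ have mean zero. So $C_1$ does not change even the joint distribution of $(C_3,A,Y)$, and it too is discarded. The risk difference adjusted for $C_3$ is $1/8$, and the true value is zero.

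**Example 5 (a binary treatment is needed in Theorem 2).** Let $A=U$ be uniform on $\{1,2,3\}$. Let $C_1$ copy $U$ with probability $1/2$ and be drawn uniformly otherwise. Let $P(Y=1\mid a,c_1)$ be 1 at $(a,c_1)=(1,1),(3,2)$, be 0 at $(2,2),(3,1)$, and be $1/2$ elsewhere. No trial for $C_1$ changes the distribution of $A$ or that of $Y$. However, $E(Y\mid A=1)=5/6$ and $E(Y_1)=2/3$.

**Example 6 (the factor $k_i$ is needed in Proposition 2).** Let $T$ be uniform on $m$ values and $B$ a fair coin, both unmeasured. Let $C_1=(T,B)$ and $C_2=T$, and let the binary treatment agree with $B$ with probability $3/4$. If the first component of $C_1$ equals $C_2$, let $Y$ be the second component. Otherwise let $Y$ be binary and agree with $A$ with probability $3/4$.

Then $\eta=1/4$, $\varepsilon_2=\frac38(1-1/m)$ and $\varepsilon_1=1/(2m)=1/k_1$. For $0<\tau<3/8$ and large $m$, only $C_2$ is retained. The adjusted risk under treatment is $3/4$, whereas $E(Y_1)=1/2$.

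## 6. Concluding Remarks

The disjunctive cause criterion survives the passage from ancestors to effects if its questions are posed more fully. An investigator should count effects on covariates already selected, effects confined to subgroups, and effects that appear only when other covariates are held fixed. If the omitted covariates have jointly small effects in this sense, the bias is small as well. They need not have been recorded in the observational study, so Theorem 1 can also be used for sensitivity analysis.

We have required a time order for the covariates, which the original criterion does not. Assumption (A2) also remains an assumption about the diagram, and our results say nothing when it fails. We have not determined the best constants in Theorem 2 or Proposition 2, or treated continuous covariates.

## References

Ambainis A, Buhrman H, Dodis Y, Röhrig H. Multiparty quantum coin flipping. Proceedings of the 19th IEEE Conference on Computational Complexity. 2004:250–259.

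Benedek A, Panzone R. The spaces $L^p$, with mixed norm. Duke Mathematical Journal. 1961; 28:301–324.

Cornfield J, Haenszel W, Hammond EC, Lilienfeld AM, Shimkin MB, Wynder EL. Smoking and lung cancer: recent evidence and a discussion of some questions. Journal of the National Cancer Institute. 1959; 22:173–203.

Ding P, VanderWeele TJ. Sensitivity analysis without assumptions. Epidemiology. 2016; 27:368–377.

Galles D, Pearl J. Axioms of causal relevance. Artificial Intelligence. 1997; 97:9–43.

Guo FR, Lundborg AR, Zhao Q. Confounder selection: objectives and approaches. 2022. arXiv:2208.13871.

Halpern JY. Sufficient conditions for causality to be transitive. Philosophy of Science. 2016; 83:213–226.

Lauritzen SL, Dawid AP, Larsen BN, Leimer HG. Independence properties of directed Markov fields. Networks. 1990; 20:491–505.

Mazaheri B, Zhang J, Uhler C. Relaxing faithfulness with intervention-only causal discovery. 2026. arXiv:2607.11816.

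Pearl J. Causal diagrams for empirical research. Biometrika. 1995; 82:669–688.

Richardson TS, Robins JM, Wang L. Discussion of "Data-driven confounder selection via Markov and Bayesian networks" by Häggström. Biometrics. 2018; 74:403–406.

Robins JM. A new approach to causal inference in mortality studies with a sustained exposure period. Mathematical Modelling. 1986; 7:1393–1512.

Sadeghi K, Soo T. Axiomatization of interventional probability distributions. 2023. arXiv:2305.04479.

Tian J, Pearl J. A general identification condition for causal effects. Proceedings of the 18th National Conference on Artificial Intelligence. 2002:567–573.

VanderWeele TJ. Principles of confounder selection. European Journal of Epidemiology. 2019; 34:211–219.

VanderWeele TJ, Shpitser I. A new criterion for confounder selection. Biometrics. 2011; 67:1406–1413.

## Appendix

### Three lemmas

The first lemma is a form of the factorization of Tian and Pearl (2002).

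**Lemma 1.** *There are a partition $S=S_1\cup S_2$ and nonnegative functions $F_J$, for $J\subseteq S_1$, and $G_J$, for $J\subseteq S_2$, with the following property. If $\pi$ sets the covariates in $J\subseteq S$ by rules that use only earlier members of $S$, then*

$$P^\pi(S=s,A=a',Y_a=y)=F_{J\cap S_1}(s,a')\,G_{J\cap S_2}(s,a,y)\tag{1}$$

*when $s$ obeys the rules, and the probability is zero otherwise. Both functions are nondecreasing in $J$, and $G_J(s)=\sum_yG_J(s,a,y)$ does not depend on $a$.*

*Proof.* For $V\in S\cup\{A,Y\}$, let $N(V)$ be the set of unmeasured variables that reach $V$ by a directed path whose intermediate vertices are all unmeasured. Link $V$ and $V'$ if $N(V)$ and $N(V')$ intersect. We claim that no chain of links joins $A$ to $Y$.

Delete the arrows out of $A$. Since $S$ blocks all backdoor paths, it d-separates $A$ and $Y$ in the resulting graph. Restrict that graph to $S\cup\{A,Y\}$ and its ancestors, join any two parents of a common child, and drop directions. By Lauritzen et al. (1990), every path from $A$ to $Y$ in this moral graph meets $S$.

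Each nonempty $N(V)$ is connected in the moral graph, because each of its members leads within $N(V)$ to a parent of $V$, and the parents are joined. A chain of links from $A$ to $Y$ would thus give a connected set of unmeasured variables adjacent to both $A$ and $Y$. This is impossible, which proves the claim.

Let $S_1$ consist of the members of $S$ joined to $A$ by a chain, and let $S_2=S\setminus S_1$. Substitute the equations of $N(V)$ into that of $V$. This expresses $V$ as a function $\phi_V$ of earlier members of $S\cup\{A\}$ and of the errors of $N(V)\cup\{V\}$. The functions for $S_1\cup\{A\}$ and those for $S_2\cup\{Y\}$ use disjoint sets of errors. Suppressing the errors in the notation, define

$$F_J(s,a')=P\{\phi_V(s)=s_V\text{ for all }V\in S_1\setminus J,\ \phi_A(s)=a'\},$$

$$G_J(s,a,y)=P\{\phi_V(s)=s_V\text{ for all }V\in S_2\setminus J,\ \phi_Y(s,a)=y\}.$$

By induction along the time order, $S=s$ under $\pi$ exactly when $s$ obeys the rules and $\phi_V(s)=s_V$ for all $V\in S\setminus J$. Independence of the errors gives (1). The remaining assertions follow from the definitions. ∎

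We also write $F_J(s)=\sum_{a'}F_J(s,a')$. Fixing covariates outside $S$ does not alter (1).

For the second lemma, let $d=(d_1,\dots,d_m)$ range over a finite product set in which each coordinate has type 1 or type 2. A *strategy* for a type specifies each coordinate of that type as a function of the earlier coordinates. For a function $u\ge0$, let $u^-$ and $u^+$ be the smallest and largest values of $\sum_{d\text{ obeying }\pi}u(d)$ over type 2 strategies $\pi$. For a function $v\ge0$, define $v^-$ and $v^+$ in the same way using type 1 strategies.

**Lemma 2.** $\;u^-v^-\le\sum_du(d)v(d)\le u^+v^+$.

The upper bound is Hölder's inequality for mixed norms (Benedek and Panzone, 1961). It is also the classical case of Kitaev's bound for coin flipping (see Ambainis et al., 2004).

*Proof.* We use induction on $m$, the case $m=0$ being trivial. By symmetry we may suppose that $d_1$ has type 1. Let $u_x$ and $v_x$ be the restrictions to $d_1=x$. A type 2 strategy can be chosen separately for each $x$, so $u^\pm=\sum_xu_x^\pm$. A type 1 strategy chooses $x$, so $v^+=\max_xv_x^+$ and $v^-=\min_xv_x^-$. Hence

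$$u^-v^-\le\sum_xu_x^-v_x^-\le\sum_du(d)v(d)\le\sum_xu_x^+v_x^+\le u^+v^+.\qquad∎$$

Now let $R\subseteq S$ and $D=S\setminus R$. Write $P^d$ for the static regime $D=d$. Write $P^-(E)$ and $P^+(E)$ for the smallest and largest values of $P^\pi(E)$ over all regimes.

**Lemma 3.** *For all $r,a,a',y$, the sum*

$$\sum_dP^d(R=r)\,P(D=d,R=r,A=a',Y_a=y)\tag{2}$$

*lies between $P^-(r,A=a')P^-(r,Y_a=y)$ and $P^+(r,A=a')P^+(r,Y_a=y)$. The sum*

$$\sum_d\sum_bP^d(R=r,A=b)\,P(D=d,R=r,A=a',Y_b=y)\tag{3}$$

*lies between $P^-(r,A=a')P^-(r,Y=y)$ and $P^+(r,A=a')P^+(r,Y=y)$.*

*Proof.* Fix $r$ and write $s=(d,r)$. Give type $t$ to the members of $D_t=D\cap S_t$, and put

$$u(d)=F_\emptyset(s,a')\,G_{D_2}(s),\qquad v(d)=F_{D_1}(s)\,G_\emptyset(s,a,y).$$

A type 2 strategy is a regime $\pi$ that sets $D_2$. By (1), the sum of $u$ over the $d$ obeying it is $P^\pi(r,A=a')$. Likewise, for a type 1 strategy $\pi$, the corresponding sum of $v$ is $P^\pi(r,Y_a=y)$. Regrouping the four factors gives

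$$u(d)v(d)=\{F_{D_1}(s)G_{D_2}(s)\}\{F_\emptyset(s,a')G_\emptyset(s,a,y)\}.$$

By (1), this is the summand of (2). Lemma 2 now gives the first assertion.

For the second, take $v(d)=\sum_bF_{D_1}(s,b)G_\emptyset(s,b,y)$. Its sum under a type 1 strategy is $\sum_bP^\pi(r,A=b,Y_b=y)=P^\pi(r,Y=y)$. The same regrouping shows that $\sum_du(d)v(d)$ equals (3). ∎

### Proof of Theorem 1

Take $a'=a$. By Lemma 3, the sum (2) is within a factor $\Lambda_A\Lambda_Y$ of $P(r,A=a)P(r,Y_a=y)$. Each $P^d(r)$ is within a factor $\Lambda_R$ of $P(r)$, so (2) is also within a factor $\Lambda_R$ of $P(r)P(r,A=a,Y=y)$. Dividing by $P(r)P(r,A=a)$ gives the bound.

For sharpness, let $U,V$ be independent unmeasured Bernoulli variables with mean $\delta$. Let $C_1=U$ and $C_2=V$. Fix $\sigma\in\{-1,1\}$ and a sufficiently small $c>0$, and abbreviate $Q=\sigma C_1C_2$. Let the binary covariate $C_3$ equal 1 with probability $c\,\ell_R^{-Q}$. If $C_3=0$, let $A$ and $Y$ be fair coins. If $C_3=1$, let them equal 1 with respective probabilities

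$$c\,U(\ell_A\ell_R)^Q\qquad\text{and}\qquad c\,V(\ell_Y\ell_R)^Q.$$

The treatment has no effect, and the three covariates block all backdoor paths. Take $R=\{C_3\}$ and $r=a=y=1$. Under every regime, including the one that sets nothing,

$$P^\pi(r)=c\,E^\pi(\ell_R^{-Q}),\quad P^\pi(r,A=1)=c^2E^\pi(U\ell_A^Q),\quad P^\pi(r,Y_1=1)=c^2E^\pi(V\ell_Y^Q).$$

Since $Q\in\{0,\sigma\}$, the three factors are at most $\ell_R$, $\ell_A$ and $\ell_Y$. Without intervention, these probabilities are asymptotic to $c$, $c^2\delta$ and $c^2\delta$ as $\delta\to0$, while

$$P(r,A=1,Y=1)=c^3\delta^2(\ell_A\ell_Y\ell_R)^\sigma.$$

The ratio of the two risks therefore tends to $(\ell_A\ell_Y\ell_R)^\sigma$. ∎

### Proof of Theorem 2

Suppose that $R_{>i}\subseteq S$ and $C_i\notin S$. Then $C_i$ is not an ancestor of $A$, of $Y$ or of any member of $R_{>i}$. Hence $\lambda_i=1$ and $C_i$ is discarded. By backward induction, $R\subseteq S$.

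Next let $E$ be an event of the form $\{R=r,A=b\}$ or $\{R=r,Y=y\}$. We show that $\Lambda(E)\le L$. Given a regime $\pi$, let $\pi_j$ apply only its rules for $C_1,\dots,C_j$. Suppose that $\pi$ sets $C_j$. Each individual has the same history $H=(C_1,\dots,C_{j-1})$ under $\pi_{j-1}$ and $\pi_j$.

Fix a history $h$ of positive probability under these regimes. The individuals with $H=h$ are exactly those who would have that history if the earlier covariates set by $\pi$ were held at their values in $h$. For them, $\pi_j$ sets $C_j$ to a constant, $\pi_{j-1}$ leaves it alone, and neither sets anything later. This comparison is a trial for $C_j$.

Given $H=h$, the event $E$ is either impossible or specifies a value of $(R_{>j},A)$ or $(R_{>j},Y)$. Its two conditional probabilities are thus within a factor $\lambda_j$. Averaging over $h$ and multiplying over $j$ gives $\Lambda(E)\le L$.

Let $a'=1-a$, $e_b=P(A=b\mid r)$ and $\mu_{bb'}=P(Y_b=y\mid A=b',r)$. The result is trivial if $e_{a'}=0$, so suppose that $e_{a'}>0$. By Lemma 3, the sum (3) is within a factor $L^2$ of $P(r,A=a')P(r,Y=y)$. It is also within a factor $L$ of $\sum_bP(r,A=b)P(r,A=a',Y_b=y)$. Dividing by $P(r)P(r,A=a')$ shows that

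$$e_a\mu_{aa'}+e_{a'}\mu_{a'a'}\qquad\text{and}\qquad P(Y=y\mid r)=e_a\mu_{aa}+e_{a'}\mu_{a'a'}$$

are within a factor $L^3$. Consequently

$$e_a|\mu_{aa'}-\mu_{aa}|\le(L^3-1)P(Y=y\mid r).$$

The bias in the theorem equals $e_{a'}|\mu_{aa'}-\mu_{aa}|$, which gives the bound. If $\lambda=1$, then $L=1$, and $\mu_{aa'}=\mu_{aa}$ in every stratum in which both treatments occur. This is the stated independence. ∎

### Proof of Proposition 1

Write $P_{ij}=P(A=i,Y_a=j\mid r)$. Since $P^\pi(r)$ is constant, the first part of Lemma 3 gives

$$P_{11}\le p^+q^+,\quad P_{00}\le(1-p^-)(1-q^-),\quad P_{10}\ge p^-(1-q^+),\quad P_{01}\ge(1-p^+)q^-.$$

Thus $P_{11}P_{00}/(P_{10}P_{01})\le\Gamma_A\Gamma_Y$. For sharpness, use the construction for Theorem 1 with $\ell_R=1$. As $\delta\to0$, we have $\Gamma_A\to\ell_A$ and $\Gamma_Y\to\ell_Y$, and the odds ratio tends to $(\ell_A\ell_Y)^\sigma$.

For (ii), put $t=(1-p)q^++pq^-$. The conditional covariance of $A$ and $Y_a$ is

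$$E\{(A-p)(Y_a-t)\mid r\}=(1-t)\{(1-p)P_{11}-pP_{01}\}+t\{pP_{00}-(1-p)P_{10}\}.$$

By the four inequalities, this is at most

$$(1-t)(p^+t-pq^-)+t\{p(1-q^-)-p^-(1-t)\}=t(1-t)(p^+-p^-)+p(1-p)(q^+-q^-).$$

Divide by $p(1-p)$ and use $t(1-t)\le1/4$. The lower bounds in both parts follow on replacing $Y$ by $1-Y$. ∎

### Proof of Proposition 2

For a distribution $P$ of $(Z,A,Y)$, put

$$e_P(z)=P(A=a\mid z),\qquad m_P(z)=E_P(Y\mid A=a,z),\qquad \psi(P)=\sum_zP(z)m_P(z).$$

Set $e_P=1$ and $m_P=0$ where $P(z)=0$. If $P$ and $Q$ are at total variation distance at most $\varepsilon$ and $e_P,e_Q\ge\eta$, then

$$\sum_zQ(z)|e_Q-e_P|\le2\varepsilon,\qquad\sum_zQ(z)|m_Q-m_P|\le\frac{2\varepsilon}\eta,\qquad|\psi(Q)-\psi(P)|\le\frac{3\varepsilon}\eta.\tag{4}$$

To see this, consider the functions

$$\operatorname{sign}(e_Q-e_P)\{1(A=a)-e_P\}\qquad\text{and}\qquad\operatorname{sign}(m_Q-m_P)\,1(A=a)(Y-m_P).$$

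They take values in $[-1,1]$ and have mean zero under $P$, so their means under $Q$ are at most $2\varepsilon$. This gives the first two inequalities. The third follows from the second and from $|\sum_z\{Q(z)-P(z)\}m_P(z)|\le\varepsilon$.

As in Theorem 2, $R\subseteq S$. Let $M_i$ be the population in which the discarded covariates after $C_i$ are held at their reference values, and let $\theta_i$ be the mean of $Y_a$ in $M_i$. Then $\theta_n=E(Y_a)$, and $\theta_i=\theta_{i-1}$ unless $C_i\in S\setminus R$.

Let $C_i\in S\setminus R$, and let $Z$ consist of $R_{>i}$ and the members of $S$ preceding $C_i$. For this step, write $P$ for the control arm of the trial and $Q_x$ for the arm $C_i=x$. By Lemma 1:

- $Y_a\perp A\mid Z$ under each $Q_x$;
- $Y_a\perp A\mid(Z,C_i)$ under $P$;
- $P(C_i=x,Z=z)\le Q_x(z)$.

If $C_i\in S_1$, the factor $G$ in (1) is the same in the control arm and the other arms. Hence $E_P(Y_a\mid x,z)=m_{Q_x}(z)$, and by (4),

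$$|\theta_i-\psi(P)|\le\sum_{x,z}Q_x(z)|m_{Q_x}(z)-m_P(z)|\le2k_i\varepsilon_i/\eta.$$

If $C_i\in S_2$, the factor $F$ is the same instead, so $P(A=a\mid x,z)=e_{Q_x}(z)$. Then

$$\psi(P)=E_P\{1(A=a)Y_a/e_P(Z)\}=\sum_{x,z}P(x,z)\,E_P(Y_a\mid x,z)\,\frac{e_{Q_x}(z)}{e_P(z)},$$

and the first inequality in (4) again gives $|\theta_i-\psi(P)|\le2k_i\varepsilon_i/\eta$.

At the reference value $x$ we have $\theta_{i-1}=\psi(Q_x)$. In both cases, therefore, $|\theta_i-\theta_{i-1}|\le(2k_i+3)\varepsilon_i/\eta$.

Finally, Lemma 1 gives $Y_a\perp A\mid R$ in $M_0$, so the mean adjusted for $R$ in that population is $\theta_0$. The distributions of $(R,A,Y)$ in $M_0$ and $M_n$ are at total variation distance at most $\sum_{C_i\notin R}\varepsilon_i$. By (4), their adjusted means differ by at most $3/\eta$ times this sum. Adding the bounds on $|\theta_i-\theta_{i-1}|$ completes the proof. ∎
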